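\documentclass{amsart}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Commutative Decomposition of Third-order Systems]{A Short Proof of the
Commutative Decomposition Theorem for Third-order Linear Time-varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34A30, 47E05, 93C05, 93C15}
\keywords{Linear time-varying systems, cascade connection, commuting
differential operators, initial conditions, fixed points}

\begin{abstract}
A cascade realization is especially flexible when its stages can be
interchanged. Koksal and Yakar determined which scalar third-order linear
time-varying systems are cascades of a first-order and a second-order system
that commute, with zero or non-zero initial conditions. This paper gives a
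short, self-contained proof of their theorem, with the misprints in one formula
corrected. The subsystems satisfy the same assumptions as in their work: the
leading coefficients do not vanish, and the coefficients of the first and
second-order subsystems are twice and once differentiable, respectively. All
conditions on the initial state follow from one observation, that the three
input-output maps have a common fixed point. The conditions on the coefficients
follow from a classical commutator identity and the cube of one first-order
operator. The proof needs no formulas for the coefficients of the second-order
subsystem or for the initial values of the two cascades.
\end{abstract}

\maketitle

\section{Introduction}

Many circuits and control devices are modelled by linear differential equations
whose coefficients change with time. Such a device is often built in stages,
each stage driving the next. Two stages are called commutative if exchanging
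them leaves the overall response to every input unchanged. The designer may
then choose whichever arrangement is less affected by noise or by errors in the
components. It is therefore useful to know which systems split into commutative
stages.

In system theory the subject begins with Marshall \cite{Mar}. Commutativity
conditions for initially relaxed systems of any order are given in \cite{K88},
and non-zero initial conditions are treated in \cite{KK11}. The second-order
systems that commute with a given first-order system were found in \cite{K15},
and the decomposition problem for second-order systems was solved in
\cite{K16}. Koksal and Yakar \cite{KY} solved it for third-order systems. A
fourth-order analogue appeared later in \cite{IK}.

Commuting differential operators have a much longer history, which starts with
Floquet, Wallenberg \cite{Wal} and Schur \cite{Sch} and continues with
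Burchnall and Chaundy \cite{BC}; see \cite{Ami} and \cite[Section 2.4]{GW}. It
is a classical fact of that theory that an operator commuting with a
first-order operator is a polynomial in it. This fact concerns the operators
alone and says nothing about prescribed initial states.

The proof in \cite{KY} works with coefficients throughout. It computes the
equation and the three initial values of each cascade, and integrates three
coupled equations for the coefficients of the second-order subsystem. These
coefficients are rewritten in terms of the given system and substituted into
the remaining equations. The last substitution is long, and only its outcome is
printed. The classical fact can replace the integration, but the initial values
must still be matched and the explicit conditions must still be derived.

The present paper shortens these two tasks. The matching of initial values is
replaced by a fixed point argument. The long substitution is replaced by
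completing the cube, after which the constants separate from the time-varying
terms and the remaining calculation is short enough to be given in full. The
tools are old. Expansion in powers of a first-order operator goes back at least
to Schur, and it is folklore that the unique fixed point of a map is fixed by
every map commuting with it. The contribution is their use in this problem; in
particular, we have not found the fixed point argument in the literature on
cascades. The only result used without proof is the existence and uniqueness of
solutions of linear initial value problems.

Section 2 fixes the setting. Section 3 contains the fixed point argument, and
Section 4 makes its conditions explicit. Section 5 derives the decomposition
formulas and proves the theorem of Koksal and Yakar. Two examples are given in
Section 6, and Section 7 concludes the paper. All references to formulas of
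\cite{KY}, including the misprinted one, are to the arXiv version of September
2017.

\section{Mathematical Preliminaries}

All functions are real and defined on $[t_0,\infty)$, cube roots are real, and
$D=d/dt$. Let $P$ be the space of piecewise continuous functions. As usual,
equations involving elements of $P$ may fail at finitely many points of each
bounded interval, and functions differing only at such points are identified.
Consider the operators
\begin{gather*}
C=c_3D^3+c_2D^2+c_1D+c_0,\\
A=a_1D+a_0,\qquad B=b_2D^2+b_1D+b_0 .
\end{gather*}
The $c_i$ belong to $P$, and $c_3$ is non-vanishing in the sense that
$1/c_3\in P$. As in \cite{KY}, the $a_i$ are twice differentiable, the $b_i$
are differentiable, and $a_1$, $b_2$ have no zeros.

A \emph{system} is one of the equations $Cy=x$, $Ay_A=x$, $By_B=x$ together
with its initial values, which are respectively
\[
y(t_0),\ y'(t_0),\ y''(t_0);\qquad y_A(t_0);\qquad y_B(t_0),\ y_B'(t_0).
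\]
Each input $x\in P$ produces a unique output, so the systems define maps
$\cC,\cA,\cB\colon P\to P$. These maps are affine. Their linear parts
$\cC_0,\cA_0,\cB_0$ are the responses with zero initial values. The pair
$(\cA,\cB)$ is a \emph{commutative decomposition} of $\cC$ if
\begin{equation}
\cC=\cB\cA=\cA\cB . \label{dec}
\end{equation}

The following standard fact identifies relaxed cascades with products of
operators.

\begin{lemma}\label{relaxed}
$\cC_0=\cB_0\cA_0$ if and only if $C=AB$. Likewise, $\cC_0=\cA_0\cB_0$ if and
only if $C=BA$.
\end{lemma}

\begin{proof}
The function $y=\cB_0\cA_0x$ satisfies $By=\cA_0x$. Hence $y,y',y''$ are
continuous and vanish at $t_0$, and $ABy=x$. If $C=AB$, this says that
$y=\cC_0x$. Conversely, let $\cC_0=\cB_0\cA_0$, and take $y=(t-t_0)^j$ with
$3\le j\le6$ and $x=Cy$. Then $y=\cC_0x=\cB_0\cA_0x$, so $ABy=Cy$. These four
functions have non-zero Wronskian for $t>t_0$, so $AB=C$. The second statement
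is proved in the same way, starting from $Ay=\cB_0x$ and its derivative.
\end{proof}

\section{Commutativity Requirements}

A fixed point of a system is a signal that passes through it unchanged. Thus
$\cA u=u$ means that $Au=u$ and that $u$ has the initial value prescribed for
$\cA$, and similarly for $\cB$ and $\cC$. The equation $Au=u$ reads $u'=ru$,
with $r$ as below, so $\cA$ has exactly one fixed point:
\begin{equation}
u(t)=y_A(t_0)\exp\int_{t_0}^t r(\tau)\,d\tau,\qquad r=\frac{1-a_0}{a_1}.
\label{u}
\end{equation}

\begin{lemma}\label{fixed}
Eq.~\eqref{dec} holds if and only if $C=AB=BA$ and $\cB u=\cC u=u$.
\end{lemma}

\begin{proof}
If Eq.~\eqref{dec} holds, then $\cA(\cB u)=\cB(\cA u)=\cB u$. The uniqueness of
the fixed point gives $\cB u=u$, and hence $\cC u=u$. We may therefore assume
$\cB u=\cC u=u$. Then the three affine maps in Eq.~\eqref{dec} agree at $u$, so
they are equal exactly when their linear parts are equal. By
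Lemma~\ref{relaxed}, this means $C=AB=BA$.
\end{proof}

\section{Explicit Commutativity Requirements}

Consider first the requirement $C=AB=BA$, for which we use the classical
argument. The operators $A^2,A,1$ have orders $2,1,0$, differentiable
coefficients, and leading coefficients without zeros. Hence
\begin{equation}
B=e_2A^2+e_1A+e_0 \label{B}
\end{equation}
for unique differentiable functions $e_2\ne0$, $e_1$, $e_0$. The product rule
$A(fy)=fAy+a_1f'y$ gives
\[
AB-BA=a_1\left(e_2'A^2+e_1'A+e_0'\right),
\]
which vanishes exactly when $e_2'=e_1'=e_0'=0$. So $C=AB=BA$ holds if and only
if the $e_i$ in Eq.~\eqref{B} are constants and
\begin{equation}
C=e_2A^3+e_1A^2+e_0A. \label{C}
\end{equation}

Assume this, and consider the requirement $\cB u=\cC u=u$. From $Au=u$ we get
\[
Bu=Cu=(e_2+e_1+e_0)u,\qquad u'=ru,\qquad u''=(r^2+r')u .
\]
Therefore $u$ solves $Bu=Cu=u$ and has the initial values prescribed for $\cB$
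and $\cC$ if and only if, at $t=t_0$,
\begin{gather}
y_A=y_B=y,\qquad y_B'=y', \label{sub}\\
(e_2+e_1+e_0-1)\,y=0,\qquad y'=ry,\qquad y''=(r^2+r')\,y. \label{init}
\end{gather}

\section{Decomposition Formulas}

It remains to solve Eq.~\eqref{C} for $A$, given constants $e_2\neq0$, $e_1$,
$e_0$. Completing the cube turns it into
\begin{equation}
C=L^3+pL+q,\qquad L=e_2^{1/3}\Bigl(A+\frac{e_1}{3e_2}\Bigr), \label{cubic}
\end{equation}
where
\begin{equation}
p=\frac1{e_2^{1/3}}\Bigl(e_0-\frac{e_1^2}{3e_2}\Bigr),\qquad
q=\frac{e_1}{3}\Bigl(\frac{2e_1^2}{9e_2^2}-\frac{e_0}{e_2}\Bigr). \label{pq}
\end{equation}
Write $L=w(D+g)$. Choosing $A$ is the same as choosing twice differentiable
functions $w$ and $g$, with $w$ nowhere zero. Put $h=w'/w$ and $m=g+h$. For
every integer $j$,
\begin{equation}
L(w^jf)=w^{j+1}(D+g+jh)f. \label{shift}
\end{equation}
Taking $j=0,1,2$ in turn, we obtain
\begin{align*}
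L^3&=w^3(D+m+h)(D+m)(D+m-h)\\
&=w^3\left[D^3+3mD^2+(3m'-2h'+3m^2-h^2)D\right]+L^3(1),
\end{align*}
where $L^3(1)$ is the result of applying $L^3$ to the constant function $1$. We
now compare the four coefficients in Eq.~\eqref{cubic}.

\emph{Coefficients of $D^3$ and $D^2$.} These agree exactly when $c_3=w^3$ and
$c_2=3c_3m$. With $k=c_2-c_3'$, this means
\begin{equation}
w=c_3^{1/3},\qquad h=\frac{c_3'}{3c_3},\qquad m=\frac{c_2}{3c_3},\qquad
g=\frac{k}{3c_3}. \label{wg}
\end{equation}
So suitable $w$ and $g$ exist exactly when $c_3$ and $k$ are twice
differentiable, and they are then unique. For $A$ and $r$ this gives
\begin{gather}
a_1=\Bigl(\frac{c_3}{e_2}\Bigr)^{1/3},\qquad
a_0=\frac{c_2-c_3'}{3e_2^{1/3}c_3^{2/3}}-\frac{e_1}{3e_2}, \label{a}\\
r=\Bigl(\frac{e_2}{c_3}\Bigr)^{1/3}\Bigl(1+\frac{e_1}{3e_2}\Bigr)
-\frac{c_2-c_3'}{3c_3}. \label{r}
\end{gather}

\emph{Coefficient of $D$.} The condition is $c_1=c_3(3m'-2h'+3m^2-h^2)+pw$.
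Since $3c_3m'=c_2'-c_2c_3'/c_3$ and $3c_3h'=c_3''-(c_3')^2/c_3$, it reads
\begin{equation}
c_1=c_2'-\frac23c_3''
+\frac1{c_3}\Bigl[\frac59(c_3')^2-c_2c_3'+\frac{c_2^2}{3}\Bigr]+p\,c_3^{1/3}.
\label{c1}
\end{equation}

\emph{Term of order zero.} The condition is $c_0=L^3(1)+pwg+q$. Start from
$3L(1)=3wg=w^{-2}k$ and apply Eq.~\eqref{shift} with $j=-2$ and $j=-1$:
\begin{align*}
3L^3(1)&=(D+g-h)\bigl(k'+(g-2h)k\bigr)\\
&=k''+3(g-h)k'+\Bigl[(g-2h)(g-4h)-\frac{2c_3''}{3c_3}\Bigr]k .
\end{align*}
The second line uses $(g-2h)'=(k'-2c_3'')/(3c_3)-3h(g-2h)$ and $k/(3c_3)=g$. By
Eq.~\eqref{wg}, the condition reads
\begin{equation}
c_0=\frac{k''}{3}+\frac{c_2-2c_3'}{3c_3}\,k'
+\frac{(c_2-3c_3')(c_2-5c_3')-6c_3c_3''}{27c_3^2}\,k
+\frac{p\,k}{3c_3^{2/3}}+q . \label{c0}
\end{equation}

We can now state the main theorem.

\begin{theorem}[Koksal and Yakar {\cite[Theorem 1]{KY}}]\label{main}
In the setting of Section 2, the third-order system $\cC$ has a commutative
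decomposition into a first-order and a second-order system if and only if there
are constants $e_2\ne0$, $e_1$, $e_0$ for which the following conditions hold.
\begin{description}
\item[i)] The functions $c_3$ and $k=c_2-c_3'$ are twice differentiable, and
$c_1$, $c_0$ are given by Eqs.~\eqref{c1} and \eqref{c0}, with $p$, $q$ as in
Eq.~\eqref{pq}.
\item[ii)] Either $y(t_0)=y'(t_0)=y''(t_0)=0$, or $y(t_0)\neq0$ and
\begin{gather*}
e_2+e_1+e_0=1,\\
y'(t_0)=r(t_0)\,y(t_0),\qquad
y''(t_0)=\left[r(t_0)^2+r'(t_0)\right]y(t_0),
\end{gather*}
with $r$ as in Eq.~\eqref{r}.
\end{description}
\end{theorem}

\begin{proof}
By Lemma~\ref{fixed} and Section 4, $(\cA,\cB)$ is a commutative decomposition
if and only if Eqs.~\eqref{B}--\eqref{init} hold for some constants $e_2\ne0$,
$e_1$, $e_0$. The comparison above shows that Eq.~\eqref{C} has a solution $A$
exactly when i) holds, and that this solution is given by Eq.~\eqref{a}. For
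this $A$, Eq.~\eqref{init} is condition ii). Eqs.~\eqref{B} and \eqref{sub}
place no further restriction on $\cC$. They define the initial values of the
subsystems and the operator $B$, whose coefficients are differentiable and
whose leading coefficient $e_2a_1^2$ has no zeros.
\end{proof}

Eq.~\eqref{c1} is Eq.~(5.8) of \cite{KY}. The three equations in ii) are its
Eqs.~(5.10)--(5.12), where the left side of the last should be read as
$y''(t_0)$. Eq.~\eqref{c0} is Eq.~(5.9) of \cite{KY} with four misprints
corrected: $6c_3''c_2$ should be $6c_3''c_3$, the factor $c_2-c_2'$ should be
$c_2-c_3'$, the $b_2$ in a denominator should be deleted, and $2e_1^2/9$ should
be $2e_1^2/(9e_2^2)$. Example 1 shows that the formula cannot stand as printed.
We also write $k''$ in place of $c_2''-c_3'''$, because the assumptions on $A$
and $B$ do not ensure that these two derivatives exist separately.

The same argument gives the subsystems, which are the subject of
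\cite[Theorem 2]{KY}.

\begin{theorem}\label{factors}
In the setting of Section 2, the commutative decompositions of $\cC$ are
exactly the pairs obtained as follows. Choose constants $e_2\neq0$, $e_1$,
$e_0$ satisfying i) and ii), define $A$ by Eq.~\eqref{a}, put
$B=e_2A^2+e_1A+e_0$, and take $y_A(t_0)=y_B(t_0)=y(t_0)$ and
$y_B'(t_0)=y'(t_0)$. The coefficients of $B$ are
\[
b_2=e_2a_1^2,\quad b_1=e_2a_1(a_1'+2a_0)+e_1a_1,\quad
b_0=e_2(a_1a_0'+a_0^2)+e_1a_0+e_0 .
\]
\end{theorem}

\begin{proof}
The description of the pairs was obtained in the proof of Theorem~\ref{main}.
The coefficients follow from
$A^2=a_1^2D^2+a_1(a_1'+2a_0)D+a_1a_0'+a_0^2$.
\end{proof}

\section{Examples}

The two equations below are those of Examples 1 and 2 in \cite{KY}. They serve
as checks and play no part in the proof.

\subsection{Example 1}
Let
\[
C=D^3+(t+1)D^2+\frac{t^2+2t}{3}D+\frac{t^3+3t^2+9}{27}.
\]
The constants $(e_2,e_1,e_0)=(1,1,-1)$ give $p=-4/3$ and $q=11/27$. The right
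sides of Eqs.~\eqref{c1} and \eqref{c0} are
\begin{gather*}
1+\frac{(t+1)^2}{3}-\frac43=\frac{t^2+2t}{3},\\
\frac{t+1}{3}+\frac{(t+1)^3}{27}-\frac{4(t+1)}{9}+\frac{11}{27}
=\frac{t^3+3t^2+9}{27}.
\end{gather*}
So the relaxed system decomposes, with $A=D+t/3$ and $B=A^2+A-1$, as found in
\cite{KY}. The misprinted formula has $t(t+1)^2$ in place of $(t+1)^3$. For
every choice of constants it would make the coefficient of $t^2$ in $c_0$ equal
to $2/27$ instead of $3/27$.

\subsection{Example 2}
Let $C=t^3D^3+7t^2D^2+9tD+1$ and $t_0=1$. The fixed point shows which initial
states allow a decomposition. For any constants, Eq.~\eqref{r} gives $r=s/t$
with $s$ constant, so the common fixed point must be $u=y(1)\,t^s$. Since
\[
C(t^s)-t^s=s(s+2)^2\,t^s,
\]
a non-zero initial state requires $s=0$ or $s=-2$. Both values occur. The
triples $(e_2,e_1,e_0)=(1,1,-1)$ and $(-1,1,1)$ have sum $1$ and satisfy i)
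with $p=-4/3$ and $q=11/27$. They give, respectively, $s=0$ and $s=-2$, and
\[
A=\pm(tD+1),\qquad B=\pm(t^2D^2+4tD+1).
\]
Hence the system has a commutative decomposition exactly when
$(y(1),y'(1),y''(1))$ is a multiple of $(1,0,0)$ or of $(1,-2,6)$. The first
family is the one treated in \cite{KY}.

\section{Conclusions}

Under the assumptions of Section 2, a commutative decomposition of a
third-order system amounts to two facts. The operator $C$ is a cubic polynomial
in the first-order operator $A$, with constant coefficients and without
constant term, and one signal passes unchanged through both subsystems and
through the whole system. The first fact gives the conditions of Koksal and
Yakar on the coefficients once the cube is completed. The second gives all
their conditions on the initial state, including the relation $e_2+e_1+e_0=1$.

\end{document}
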